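# Nearly Perfect MST Covers: The Exact Price of $t$ Extra Edges in Multigraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multiagent MST cover problem, $k$ agents rank the edges of an $n$-node graph, and we want a smallest subgraph containing a minimum spanning tree of each agent. Li, Wu, Xu and Zhang showed that the problem is easy when $n-1$ edges suffice, and that its approximation threshold in general is $\ln k$. We determine the threshold when $n-1+t$ edges suffice, for every fixed $t\ge1$, in graphs that may have parallel edges. It is
$$\frac{\ln k}{(t+1)\ln(1+1/t)}.$$
We first show that the leading constant cannot be lowered unless $\mathsf P=\mathsf{NP}$. In particular, one extra edge takes the problem from exact solvability to a ratio of $\frac12\log_2k$. We then approach the constant arbitrarily closely with a randomized polynomial-time algorithm that uses only the rankings. The known voting rule does not reach this constant. Finally, we show that in simple graphs three extra edges already exclude every constant ratio unless $\mathsf P=\mathsf{NP}$.

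## 1 Introduction

A minimum spanning tree (MST) is the cheapest way to connect a set of towns, provided that everybody agrees on what the roads cost. When several agents disagree, a planner can build additional roads until each of them finds one of her own MSTs in the network. Li, Wu, Xu and Zhang [10] introduced the *multiagent MST cover problem* (MMCP), which asks for the smallest such network.

They settled two extremes. If one tree is an MST for everybody, then this *perfect cover* can be found in polynomial time. On arbitrary instances with $k$ agents, a greedy voting rule has ratio $\ln k+1$, and the leading constant is optimal unless $\mathsf P=\mathsf{NP}$.

Their hard instances are far from perfect: the number of edges needed beyond a spanning tree is at least linear in the number of nodes. Disagreement can be much milder. Suppose that the towns lie on a ring and each agent objects to a different road. No tree pleases everybody, but the ring does, and it has only one extra edge. One may hope that the algorithm for perfect covers extends to such instances, with a ratio depending only on the number of extra edges. We show that it does not, and we determine how much can be gained over $\ln k$.

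### 1.1 Our Contributions

The *excess* of an instance with $n$ nodes is $\mathsf{OPT}-(n-1)$. For $t\ge1$, let
$$\rho_t=\frac1{(t+1)\ln(1+1/t)}.$$
These numbers increase to $1$, starting from $\rho_1\approx0.721$, $\rho_2\approx0.822$ and $\rho_3\approx0.869$.

**Main Results.** Fix $t\ge1$ and $\epsilon>0$, and allow parallel edges. On instances of excess at most $t$, no polynomial-time algorithm has ratio $(\rho_t-\epsilon)\ln k+O(1)$ unless $\mathsf P=\mathsf{NP}$ (Theorem 1). A randomized polynomial-time algorithm has ratio $(\rho_t+\epsilon)\ln k+O(1)$ (Theorem 3).

The lower bound holds for binary weights. The algorithm handles arbitrary rankings, on simple graphs as well as multigraphs. A new algorithm is needed, because the voting rule of [10] can still lose a factor $(1-o(1))\ln k$ on multigraphs of excess at most one (Theorem 2).

Parallel edges model alternative routes between two towns, and Theorem 1 relies on them. We give two lower bounds for simple graphs. First, Theorem 1 carries over to the weighted model of [10], with building costs in $\{0,1\}$ (Corollary 1). Second, with unit costs and excess at most three, no constant ratio is possible unless $\mathsf P=\mathsf{NP}$. For some $c>0$, ratio $O((\ln k)^c)$ is also impossible there unless $\mathsf{NP}$ has quasi-polynomial-time algorithms (Theorem 4). We do not determine the threshold for simple graphs with unit costs.

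### 1.2 Other Related Works

**Robust Network Design.** MMCP contains the unit-cost bulk-robust spanning tree problem of Adjiashvili, Stiller and Zenklusen [1], with one agent per failure scenario. Single-edge failures give the 2-edge-connected spanning subgraph problem. It has a solution with $n$ edges exactly when the graph is Hamiltonian, so exact optimization at excess one is known to be $\mathsf{NP}$-hard (see [3]). That special case has constant-factor approximations. We know of no earlier superconstant lower bound at bounded excess. Recent work treats exact parameterized algorithms for fault-tolerant bases [3, 9] and a multiagent upgrading problem [12].

**Subset Interconnection.** A related problem asks for a sparse graph in which prescribed node sets induce connected subgraphs. Tree solutions can be found efficiently [8], and Chen et al. [4] use the number of edges beyond a tree as a parameter for exact algorithms.

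**Set Cover.** Our first reduction uses the partition-system method of Lund and Yannakakis [11], Feige [7] and Moshkovitz [13], with the explicit systems of [14] and the label cover theorem of [6]. The constants $\rho_t$ are implicit in partition systems with $t+1$ parts. In particular, $\rho_1$ is the constant of [11]. The related quantity $1-(1-1/r)^r$ appears in bounded-frequency maximum coverage [2]. For set cover, the constants $\rho_t$ were intermediate steps towards $1$. Here each of them is an exact threshold.

### 1.3 Roadmap

Section 2 fixes the notation. Section 3 proves the lower bounds for multigraphs, and Section 4 gives the matching algorithm. Section 5 treats simple graphs, and Section 6 lists open problems.

## 2 Preliminaries

Let $G=(V,E)$ be a connected loopless graph with $n$ nodes. Parallel edges are allowed unless we call $G$ simple. For $U\subseteq V$, let $E[U]$ be the edges inside $U$ and $\delta(U)$ the edges leaving $U$. In a digraph, $\delta^+(U)$ denotes the arcs leaving $U$. For a vector $x$, write $x(F)=\sum_{e\in F}x_e$.

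Each of $k$ agents ranks the edges, possibly with ties. A *cover* is a set $H\subseteq E$ containing an MST of every agent, and $\mathsf{OPT}$ is the minimum size of a cover.

Fix an agent, and let $E^{\le j}$ be the union of her $j$ cheapest indifference classes. Suppose that $U$, with $|U|\ge2$, is a component of $(V,E^{\le j})$ for some $j$. Take the least such $j$ and put $A=E^{\le j}\cap E[U]$. We call $(U,A)$ a *requirement*.

**Lemma 1.** *There are at most $kn$ requirements. A set $H$ is a cover if and only if $(U,H\cap A)$ is connected for every requirement $(U,A)$.*

*Proof.* The sets $U$ of one agent form a laminar family without singletons, so there are at most $n-1$ of them. By Kruskal's algorithm, $H$ contains one of her MSTs exactly when $H\cap E^{\le j}$ and $E^{\le j}$ have the same components for all $j$. It suffices to check each component when it first appears. ∎

Our lower bounds use *approval instances*. In these, the agents' weights are $0$ or $1$, an agent *approves* her edges of weight $0$, and her approved edges connect $V$. Then $H$ is a cover exactly when each agent's approved edges in $H$ connect $V$.

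A *label cover* instance is a bipartite multigraph with a set $\mathcal C$ of $M$ edges, called constraints, together with an alphabet $\Sigma$. Constraint $g$ has a left end $u_g$, a right end $v_g$ and a partial map $\pi_g:\Sigma\to\Sigma$. A labeling $\sigma$ satisfies $g$ if $\pi_g(\sigma(u_g))=\sigma(v_g)$. The *value* is the largest fraction of constraints satisfied by a labeling. We use three known results.

**Fact 1** ([6, Corollary 1.4]). For label cover instances of size $N$, with $M,|\Sigma|\le N$, it is $\mathsf{NP}$-hard to distinguish value $1$ from value at most $(\ln N)^{-3}$.

**Fact 2** (the PCP theorem and [15]). For $0<\eta\le1/2$, a 3SAT formula of size $N$ can be mapped in time $N^{O(\log(1/\eta))}$ to a label cover instance with $|\Sigma|\le\eta^{-O(1)}$. The value is $1$ if the formula is satisfiable and at most $\eta$ otherwise.

**Fact 3** ([17]). For every $\eta>0$ there is a constant $C_\eta$ with the following property. Take a set family of VC-dimension at most $h$, where $h\ge1$, and at least $C_\eta h$ independent samples from a distribution. With probability at least $3/4$, the empirical frequency of every set in the family is within $\eta$ of its probability.

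## 3 Hardness Results

**Theorem 1.** *Fix $t\ge1$, $\epsilon>0$ and $C\ge0$. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm has ratio $(\rho_t-\epsilon)\ln k+C$ on multigraph instances of excess at most $t$. This holds even for approval instances.*

The graph will consist of $t+1$ long paths between two hubs. Each agent threatens one link on every path and needs one of these links to survive. The agents are generated by the anti-universal sets of Naor, Schulman and Srinivasan [14], whose construction we recall.

**Lemma 2.** *Fix $r\ge2$. Given $\Sigma$ and a square $\ell=b^2$, one can construct a family $\mathcal X$ of maps $\Sigma\to[r]$ with the following property. For every $X\subseteq\Sigma$ with $|X|\le\ell$ and every $f:X\to[r]$, some $\chi\in\mathcal X$ differs from $f$ at every point of $X$. The size of $\mathcal X$ and the running time are at most $|\Sigma|^{O(1)}(\frac r{r-1})^\ell e^{o(\ell)}$.*

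*Proof.* A universal hash family of size $O(|\Sigma|^2)$ from $\Sigma$ to $[\ell^2]$ contains a map that is injective on $X$. By composing with all its members, we may assume $\Sigma=[\ell^2]$.

First consider the $e^{O(b\log b)}$ pairs $(X,f)$ with $|X|\le b$. A random map handles each of them with probability at least $(1-1/r)^b$. Using conditional expectations, repeatedly choose a map that handles at least this fraction of the remaining pairs. In time $e^{O(b\log b)}$, this gives a family $\mathcal X_0$ of size $(\frac r{r-1})^b\,O(b\log b)$ that handles them all.

Now split $[\ell^2]$ into $b$ intervals in each of the $e^{O(b\log b)}$ possible ways. On each interval use a member of $\mathcal X_0$, in each of the $|\mathcal X_0|^b$ possible ways. If $|X|\le\ell$, some split puts at most $b$ points of $X$ in every interval, so one of these maps handles $(X,f)$. ∎

*Proof of Theorem 1.* Let $r=t+1$ and take an instance from Fact 1. Let $\ell$ be the least square that is at least $K\ln N$, where $K=K(t,\epsilon)$ is a large constant. Lemma 2 gives $\mathcal X$ in polynomial time.

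**The graph.** Join two hubs by $r$ internally disjoint paths with $M$ links each. Name the links of path $j$ by the pairs $(j,g)$ with $g\in\mathcal C$. Each link consists of $|\Sigma|$ parallel edges, one per label. Then $n=2+r(M-1)$, and so
$$n-1+t=rM.$$

**The agents.** A random *test* is drawn as follows. Pick a right vertex $v$ with probability proportional to its degree. Independently for each $j\in[r]$, pick a uniform constraint $e_j$ at $v$, and then a uniform constraint $g_j$ with the same left end as $e_j$. Each $e_j$ and each $g_j$ is uniform on $\mathcal C$. There are at most $M^{2r}$ possible tests.

Create an agent for every possible test and every $\chi\in\mathcal X$. In link $(j,g_j)$, she approves label $a$ exactly when $\pi_{e_j}(a)$ is defined and $\chi(\pi_{e_j}(a))=j$. She approves every edge outside these $r$ links. Duplicate agents if necessary so that $k\ge N$. We have
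$$\ln k\le\ell\ln(1+1/t)+o(\ell)+O_t(\ln N),\tag{1}$$
where the last constant does not depend on $K$.

**Completeness.** Suppose that $\sigma$ satisfies all constraints. Choose edge $\sigma(u_g)$ in every link $(j,g)$. An agent with right vertex $v$ and map $\chi$ approves all chosen edges on path $\chi(\sigma(v))$. On each other path she rejects at most one chosen edge. Hence the $rM$ chosen edges form a cover, and the excess is at most $t$.

In particular, if some agent approves no edge in her $r$ links, then the value is less than $1$, and we can answer directly. So we may assume that we have an approval instance.

**Soundness.** Suppose that the value is at most $(\ln N)^{-3}$. Let $H$ be a cover, and let $L_{j,g}\subseteq\Sigma$ be its edges in link $(j,g)$. Call a test *light* if $\sum_j|L_{j,g_j}|\le\ell$.

In a light test, the sets $X_j=\pi_{e_j}(L_{j,g_j})$ cannot be pairwise disjoint. Otherwise, Lemma 2 gives a map $\chi$ that avoids the value $j$ on $X_j$, for all $j$. The corresponding agent approves no edge of $H$ in any of her $r$ links, so the hubs are disconnected for her.

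Fix $i\ne j$, and let $q$ be the probability that a test is light and $X_i\cap X_j\ne\emptyset$. Consider the following random labeling.

- A left vertex $u$ picks a uniform constraint $g$ at $u$ and takes a uniform label from $L_{i,g}$.
- A right vertex $v$ draws $(e_j,g_j)$ as in a test, picks a uniform $a\in L_{j,g_j}$, and takes the label $\pi_{e_j}(a)$.

Undefined choices are made arbitrarily. For a uniform constraint $e_i$, the constraints picked at its two ends are distributed as $g_i$ and $(e_j,g_j)$ in a test. So $e_i$ is satisfied with probability at least $q/\ell^2$, and $q\le\ell^2(\ln N)^{-3}=o(1)$.

Summing over the pairs $i,j$, a test is light with probability $o(1)$. Therefore
$$\frac{|H|}{M}=\mathbb E\sum_j|L_{j,g_j}|\ge(1-o(1))\ell.$$
By (1), when $K$ and then $N$ are large enough,
$$\frac{\mathsf{OPT}}{n-1+t}\ge(1-o(1))\frac\ell r\ge\Big(\rho_t-\frac\epsilon2\Big)\ln k>(\rho_t-\epsilon)\ln k+C.$$
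An algorithm with the stated ratio would thus distinguish the two cases of Fact 1. ∎

The same reduction excludes randomized algorithms unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

We next examine the voting rule of [10]. Given the current set $H$, agent $i$ votes for each edge that increases $f_i(H)=\max_T|H\cap T|$, where $T$ ranges over her MSTs. The rule adds an edge with the most votes and repeats until $H$ is a cover.

**Theorem 2.** *There are multigraph instances of excess at most one, with $k\to\infty$, on which the voting rule has ratio at least $(1-o(1))\ln k$ under any tie-breaking.*

*Proof.* Take a ring with $n\ge3$ links, each containing one *true* edge. Add *decoy* edges $d_1,\dots,d_{n^2}$, with $d_\tau$ in link $\tau\bmod n$. Put $s_{n^2+1}=0$ and, going backwards,
$$a_\tau=\lfloor s_{\tau+1}/(n-2)\rfloor+n,\qquad s_\tau=s_{\tau+1}+a_\tau.$$
The $a_\tau$ strictly decrease, and $(n-1)a_\tau>s_\tau$. Each backward step multiplies $s_\tau+n(n-2)$ by at most $1+\frac1{n-2}$, so $\ln s_1\le(1+o(1))n$.

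For each $\tau$ and each link $u$ not containing $d_\tau$, create $a_\tau$ agents. They *watch* link $u$ and the link of $d_\tau$. Their two *special* edges are $d_\tau$ and the true edge of $u$. Then add agents who watch one link and have no special edges, until all links have equally many watchers. Every agent approves her special edges and all edges in links she does not watch. Thus $k\le n^2s_1$, and the $n$ true edges form a cover.

Here $f_i(H)$ is the number of links that meet $H$ and are not watched by $i$, plus one if $H$ contains a special edge of $i$. So an edge gets one vote from each agent for whom it is special and who has no special edge in $H$ yet. If its link does not meet $H$, it also gets a bonus that is the same for all links.

Suppose that $H=\{d_1,\dots,d_{\tau-1}\}$. Apart from the bonus, $d_\tau$ gets $(n-1)a_\tau$ votes, later decoys get fewer, and a true edge gets at most $s_\tau$. If any link does not meet $H$, then neither does the link of $d_\tau$. Hence $d_\tau$ wins. The rule selects all $n^2$ decoys, and its ratio is at least $n\ge(1-o(1))\ln k$. ∎

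## 4 Sampling-Then-Voting Algorithm

This section shows that Theorem 1 is tight.

**Theorem 3.** *Fix $t\ge1$ and $\epsilon>0$. There is a randomized polynomial-time algorithm that, given the rankings of an instance of excess at most $t$, returns a cover. With probability at least $1/2$, its size is at most $\big((\rho_t+\epsilon)\ln k+O_{t,\epsilon}(1)\big)\mathsf{OPT}$.*

**Algorithmic Framework.** Suppose that we sample edges from a fractional solution, with $d$ draws per unit of mass. A set $D$ of mass $1$ is missed with probability about $e^{-d}$, which leads to the ratio $\ln k$. Now suppose that $D$ lies in a cut of mass $t+1$, and that this cut receives its fair share of $(t+1)d$ draws. Then $D$ is missed with probability only
$$\Big(\frac t{t+1}\Big)^{(t+1)d}=e^{-d/\rho_t}.$$

There are two obstacles. First, a requirement concerns only a subset $U$ of the nodes, so the cut of $G$ around a part of $U$ can have large mass. We handle this with a stronger linear program and an auxiliary graph. Second, some cuts do not receive their fair share. We show that the sets that are missed cluster together, so that voting hits them cheaply.

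### 4.1 The Complete Algorithm

Let $\gamma\in(0,1/2)$ be a small constant depending on $t$ and $\epsilon$. Put
$$\mu=n-1+t,\qquad\Lambda=\lceil e^{1/\gamma}\rceil,\qquad\Delta=2^{\Lambda t}k.$$
If $n\le t/\gamma^2+1$, we try all sets of at most $\mu$ edges. If a perfect cover exists, we find it by [10]. So we may assume that $n\le\mu\le\min\{2n,(1+\gamma)\mathsf{OPT}\}$ and that an optimal cover $H^*$ contains a cycle.

Fix a spanning tree $T^*\subseteq H^*$. Let $Z$ consist of one end of each edge of $H^*\setminus T^*$. Since $|Z|\le t$, the algorithm can try every candidate for $Z$ and keep the smallest cover found. We analyze the correct candidate. Call a requirement $(U,A)$ *rooted* if $U\cap Z\ne\emptyset$, and in that case fix a *root* $z\in U\cap Z$.

The algorithm has three steps.

**Step 1.** We buy a few spanning trees, so that each requirement has only a bounded number of cuts left to cross. The following lemma is proved in Section 4.2.

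**Lemma 3.** *In polynomial time we can find a set $H_1$ of at most $(\gamma\ln k+t+3)n$ edges such that $(U,H_1\cap A)$ has at most $\Lambda t$ components for every requirement, and is connected for every unrooted requirement.*

A *demand* is a triple $(U,A,S)$, where $(U,A)$ is rooted and $S$ is a nonempty union of components of $(U,H_1\cap A)$ that avoids the root. There are at most $\Delta n$ demands. If $H_2$ meets $A\cap\delta(S)$ for every demand, then $H_1\cup H_2$ is a cover by Lemma 1.

**Step 2.** We place each demand inside a cut of one auxiliary graph. The following lemma is proved in Section 4.3.

**Lemma 4.** *In polynomial time we can construct a multigraph $\Gamma$ on $2n+1$ nodes, each edge of which is a copy of an edge of $G$, together with masses $x\ge0$ on its edges of total at most $\mu$. For every demand $(U,A,S)$ we can also construct a set $D\subseteq E(\Gamma)$ such that*

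1. *every edge of $D$ is a copy of an edge in $A\cap\delta(S)$;*
2. *$x(D)\ge1$;*
3. *$D$ lies in a cut $C_D$ of $\Gamma$ with $x(C_D\setminus D)\le t$.*

**Step 3.** We hit these sets by sampling and then voting. Let
$$\psi(a,b)=(a+b)\ln(1+a/b),\qquad\lambda=(1-\gamma)\,\psi(1-\gamma,t).$$
The following lemma is proved in Section 4.4.

**Lemma 5.** *In randomized polynomial time we can find a set of edges of $\Gamma$ that meets every set $D$ of Lemma 4. With probability at least $1/2$, its size is at most $\big((1/\lambda+2\gamma)\ln\Delta+O_{t,\gamma}(1)\big)\mu$.*

*Proof of Theorem 3.* Let $H_2$ consist of the originals in $G$ of the edges from Lemma 5. Then $H_1\cup H_2$ is a cover. With probability at least $1/2$, its size is at most
$$(1+\gamma)\big((1/\lambda+3\gamma)\ln k+O_{t,\gamma}(1)\big)\mathsf{OPT}.$$
As $\gamma\to0$, we have $\lambda\to\psi(1,t)=1/\rho_t$, so a small enough $\gamma$ gives the bound. All steps use only the rankings. ∎

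### 4.2 Reducing the Number of Cuts

*Proof of Lemma 3.* The *deficit* of a spanning tree $T$ at $(U,A)$ is $|U|-1-|T\cap A|$. It is one less than the number of components of $(U,T\cap A)$. Since $|H^*\cap A|\ge|U|-1$, the tree $T^*$ has deficit at most $t$ at every requirement. It has deficit $0$ at the unrooted ones, because every edge of $H^*\setminus T^*$ touches $Z$.

Given a list of requirements, we can find a tree of minimum total deficit. Indeed, weight each edge by the number of listed sets $A$ that contain it, and take a maximum spanning tree. By comparison with $T^*$, this tree has average deficit at most $t$.

First buy such a tree for the list of unrooted requirements. It connects all of them.

Next, start from the list of rooted requirements and repeat the following $\lceil\gamma\ln k\rceil$ times: buy such a tree, and remove the requirements at which its deficit is less than $\Lambda t$. By Markov's inequality, each round keeps at most a $1/\Lambda$ fraction of the list. So at most $kn\Lambda^{-\gamma\ln k}\le n$ requirements remain.

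One more tree has total deficit at most $tn$ on these, and at most $tn$ further edges connect them all. ∎

### 4.3 The Auxiliary Graph

The *core* $K$ of $H^*$ is obtained by repeatedly deleting nodes of degree one. It is connected, has minimum degree at least two, and contains $Z$. Moreover, $|E(K)|-|V(K)|\le t-1$. The other edges of $H^*$ form trees hanging from $K$, and we orient them towards $K$. A simple path in $H^*$ that ends in $K$ first follows these arcs forwards and then stays in $K$.

Our linear program describes the two parts separately. It has a variable $y_e\ge0$ for each edge $e$ of $G$, and a variable $p_a\ge0$ for each of the two orientations $a$ of each edge. The sum of all variables is at most $\mu$. For every rooted requirement $(U,A)$ we impose
$$p_a=0\quad\text{if the tail of $a$ is in $U$ and its edge is not in $A$},\tag{2}$$
$$y(E[U]\setminus A)+\tfrac12\,y(\delta(U))\le t.\tag{3}$$
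For every demand $(U,A,S)$ and every nonempty $Q\subseteq S$ we impose
$$p(\delta^+(Q))+y(A\cap\delta(S))\ge1.\tag{4}$$
For each demand, $|S|$ minimum cut computations separate (4). So the program can be solved in polynomial time.

**Claim.** *The program is feasible.*

*Proof.* Let $y$ indicate the core edges, and let $p$ indicate the other edges of $H^*$ with their orientation. The variables sum to $|H^*|\le\mu$. Fix a requirement $(U,A)$ with root $z$. Every $v\in U$ has a simple path to $z$ in $H^*\cap A$.

If $v\in U$ is outside the core, its only outgoing arc is the first edge of this path. This gives (2).

For (4), follow the path from some $v\in Q$. Either it leaves $Q$ along an arc, or it reaches the core inside $Q\subseteq S$. In the second case it must still leave $S$, and it does so along a core edge of $A$.

For (3), note that the core nodes in $U$ are connected by $E(K)\cap A$. Contract a spanning tree of this subgraph in $K$. The sum of $\deg-2$ over all nodes is still at most $2t-2$, and every other node has degree at least two. So the contracted node has degree at most $2t$. Each core edge in $E[U]\setminus A$ contributes two to this degree, and each core edge in $\delta(U)$ contributes one. ∎

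*Proof of Lemma 4.* Let $(y,p)$ be any feasible solution. Reachability and strong components refer to the digraph on $V$ formed by the arcs with $p_a>0$.

The nodes of $\Gamma$ are $V$, a disjoint copy $V'=\{v':v\in V\}$, and one more node $*$. It has two kinds of edges.

- Each edge $e=uv$ of $G$ gives a *core copy* $uv$ of mass $y_e$.
- Each arc $a=(u,v)$ with $p_a>0$ gives an edge of mass $p_a$. This edge is $u'v'$ if $u$ and $v$ are in the same strong component, and it joins $u'$ to $*$ otherwise.

The total mass is at most $\mu$.

Fix a demand $(U,A,S)$. Among the strong components that meet $S$, choose one, $P$, from which none of the others is reachable. Let $Q=P\cap S$, with copy $Q'\subseteq V'$. Define $D$ to be $\delta_\Gamma(Q')$ together with the core copies of $A\cap\delta(S)$.

The cut $\delta_\Gamma(Q')$ consists exactly of the copies of the arcs leaving $Q$ and of the arcs from $P\setminus Q$ to $Q$. In particular, (4) gives property 2.

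Each of these arcs has its tail in $P$. By (2), no arc of positive value leaves $U$, so $P\subseteq U$. Hence, again by (2), all these arcs come from edges of $A$. Each has one end in $Q\subseteq S$. Its other end lies in $P\setminus Q$ or in another strong component reachable from $P$, and in both cases it is outside $S$. This proves property 1.

Finally, choose $X\in\{S,U\setminus S\}$ so that the edges between $X$ and $V\setminus U$ have $y$-mass at most $\frac12y(\delta(U))$. Let $C_D=\delta_\Gamma(X\cup Q')$. This cut contains $D$. Its remaining edges are core copies of edges in $E[U]\setminus A$ or of edges between $X$ and $V\setminus U$. So (3) gives property 3. ∎

### 4.4 Sampling and Voting

*Proof of Lemma 5.* Let $s=\lceil\gamma^2n\rceil\le2\gamma^2n$ and $\eta=\gamma^3/4$. With $C_\eta$ from Fact 3, set
$$d=\max\Big\{2C_\eta,\ \frac{\ln(\Delta/\gamma^2)+3}{\lambda}\Big\}.$$
Make $\lceil d\mu\rceil$ independent draws. Each returns edge $e$ of $\Gamma$ with probability $x_e/\mu$, and nothing with the remaining probability. Afterwards, while some set $D$ is not hit, add an edge that lies in the most such sets.

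**Large unions of cuts receive their share.** A union of cuts cannot contain exactly one edge of a cycle. So every set shattered by the unions of cuts of $\Gamma$ is a forest, and this family has VC-dimension at most $2n$. If $x(W)\ge s/2$, then $\eta\le\gamma x(W)/\mu$. Hence, by Fact 3, the following event $\mathcal E$ has probability at least $3/4$: every union of cuts $W$ with $x(W)\ge s/2$ receives at least $(1-\gamma)d\,x(W)$ draws.

**No heavy collection is missed.** Call a collection of at most $s$ sets $D$ *heavy* if its union $Y$ has mass $a\ge(1-\gamma)s$. Let $W$ be the union of the corresponding cuts $C_D$. Then $Y\subseteq W$, and $b=x(W\setminus Y)\le ts$.

Condition on which draws land in $W$. Each of them avoids $Y$ independently with probability $b/(a+b)$, and $\mathcal E$ requires at least $(1-\gamma)d(a+b)$ of them. If $b=0$, then $\mathcal E$ implies that $Y$ is hit. Otherwise,
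$$\Pr[\mathcal E\text{ and no draw hits }Y]\le\Big(\frac b{a+b}\Big)^{(1-\gamma)d(a+b)}=e^{-(1-\gamma)d\,\psi(a,b)}\le e^{-\lambda ds}.$$
The last step uses that $\psi$ is increasing in $a$, decreasing in $b$, and homogeneous of degree one.

There are at most $(e\Delta n/s)^s\le(e\Delta/\gamma^2)^s$ collections. By the choice of $d$, the probability that $\mathcal E$ holds and some heavy collection is entirely missed is at most $e^{-2s}<1/4$. So with probability at least $1/2$, no heavy collection is entirely missed. Assume this from now on.

**The missed sets cluster.** Start with $Y_0=\emptyset$. While some missed set $D$ has $x(D\setminus Y_0)\ge1-\gamma$, add its edges to $Y_0$. This stops after fewer than $s$ additions, since $s$ additions would give a heavy collection. The final collection is not heavy either, so $x(Y_0)<s$. At the end, every missed set satisfies $x(D\cap Y_0)>\gamma$.

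By averaging over $Y_0$, any family of missed sets has an edge that lies in at least a $\gamma/s$ fraction of them. Thus at most $n$ sets remain after $\lceil(s/\gamma)\ln\Delta\rceil$ voting rounds, and at most $n$ more rounds finish. The total number of edges is at most
$$\lceil d\mu\rceil+2\gamma n\ln\Delta+n+1,$$
which gives the claimed bound. ∎

## 5 Extensions to Simple Graphs

### 5.1 Building Costs

In the weighted MMCP of [10], each edge has a building cost, and we minimize the total cost of the cover.

**Corollary 1.** *The lower bound of Theorem 1 holds for weighted MMCP on simple graphs with building costs in $\{0,1\}$, on instances where some cheapest cover has at most $n-1+t$ edges.*

*Proof.* Subdivide every edge in Theorem 1. One half has cost $0$ and is approved by everybody. The other half has cost $1$ and inherits the approvals of the original edge. The graph is now simple. Some cheapest cover contains all the free edges. Contracting them recovers the original instance, and it preserves both the cost and the difference between the numbers of edges and nodes. ∎

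### 5.2 Unit Costs

With unit costs, subdivision adds too many nodes and destroys the gap. We instead realize a link with $b^2$ edges as a complete bipartite graph between two groups of $b$ nodes. This multiplies the size of the intended cover by $b$. We therefore need a reduction that forces a constant fraction of the $b^2$ edges into a typical link.

**Theorem 4.** *Consider approval instances on simple graphs with unit costs and excess at most three. No polynomial-time algorithm has constant ratio on them unless $\mathsf P=\mathsf{NP}$. Moreover, for some $c>0$, none has ratio $O((\ln k)^c)$ unless $\mathsf{NP}\subseteq\mathsf{DTIME}(2^{(\log N)^{O(1)}})$.*

We use long codes and decode them through intersecting families, following Dinur, Guruswami, Khot and Regev [5]. Let $\nu$ be the distribution of a subset of $\Sigma$ that contains each point independently with probability $1/3$. The next bound is standard (see [16] for results of this type).

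**Lemma 6.** *If $|X\cap Y|\ge\tau$ for all $X\in\mathcal A$ and $Y\in\mathcal B$, then $\nu(\mathcal A)\nu(\mathcal B)\le4^{-\tau}$.*

*Proof.* Use induction on $|\Sigma|$. The cases $\tau\le0$ and $\Sigma=\emptyset$ are trivial. Fix a point. Let $\alpha_0,\alpha_1$ be the measures of $\mathcal A$ conditioned on its absence and presence, and define $\beta_0,\beta_1$ likewise for $\mathcal B$. Put $w_{ij}=4^\tau\alpha_i\beta_j$.

By induction, $w_{00},w_{01},w_{10}\le1$ and $w_{11}\le4$. Also $w_{00}w_{11}=w_{01}w_{10}\le1$. Since $4/w+w\le5$ on $[1,4]$, we get $4w_{00}+w_{11}\le5$. Hence
$$4^\tau\nu(\mathcal A)\nu(\mathcal B)=(4w_{00}+2w_{01}+2w_{10}+w_{11})/9\le1.\qquad∎$$

*Proof of Theorem 4.* Let $b$ be a multiple of $3$, and let $R=b^2$. Apply Fact 2 with $\eta=1/(3(R+1)^2)$. We may assume that every $\pi_g$ is defined somewhere. Let $J$ be the set of *positions* $(g,\phi)$, where $g\in\mathcal C$ and $\phi:\Sigma\to[R]$.

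**The graph.** Join two hubs by four internally disjoint paths. Path $j$ has one link $(j,g,\phi)$ for each position. This link *represents* $u_g$ if $j\le2$, and $v_g$ if $j\ge3$. Replace each node by a star on $b$ nodes. Replace each link by the complete bipartite graph between the two stars, and name its edges by $[R]$.

The graph is simple and has $n=b(4|J|-2)$ nodes. Taking all star edges and one edge per link gives $n+2\le4b|J|$ edges.

**The agents.** Choose a constraint $e$, four links $(j,g_j,\phi_j)$ for $j\in[4]$, and four sets $B_j\subseteq[R]$. The first two links must represent $u_e$, and the last two must represent $v_e$. We create an agent for this choice if no pair $(a,a')$ with $\pi_e(a)=a'$ satisfies
$$\phi_1(a)\in B_1,\quad\phi_2(a)\in B_2,\quad\phi_3(a')\in B_3,\quad\phi_4(a')\in B_4.$$
She rejects the edges named by $B_j$ in her $j$-th link and approves all other edges. Some $B_j$ differs from $[R]$, so her approved edges connect the graph. There are $k\le M|J|^4\,16^R$ agents.

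**Completeness.** Suppose that $\sigma$ satisfies all constraints. Take all star edges. In each link $(j,g,\phi)$, take the edge $\phi(\sigma(w))$, where $w$ is the vertex that the link represents. Every agent approves the chosen edge in at least one of her four links. So this is a cover with $n+2$ edges.

**Soundness.** Suppose that a cover $H$ has at most $R|J|/12$ edges. Let $L(g,\phi)\subseteq[R]$ be the names that $H$ uses in the four links at position $(g,\phi)$. At most a quarter of the positions have $|L(g,\phi)|>R/3$. Hence at least half of the constraints $g$ are *good*, meaning that $|L(g,\phi)|\le R/3$ for at least half of the maps $\phi$.

Let $g$ be good. By the pigeonhole principle, some set $B_g$ of size $R/3$ contains $L(g,\phi)$ for at least a $2^{-R-1}$ fraction of the maps $\phi$. The sets $\phi^{-1}(B_g)$ of these maps form a family of $\nu$-measure at least $2^{-R-1}$. By Lemma 6 with $\tau=R+2$, two of these maps $\phi_g,\phi'_g$, possibly equal, have
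$$|I_g|\le R+1,\qquad\text{where }I_g=\phi_g^{-1}(B_g)\cap(\phi'_g)^{-1}(B_g).$$

For every label cover vertex incident to a good constraint, fix one such constraint $g$, and give the vertex a uniform label from $I_g$. All undefined labels are arbitrary.

Consider a good constraint $e$, and let $g$ and $h$ be the constraints fixed for $u_e$ and $v_e$. We claim that some pair in $I_g\times I_h$ satisfies $e$. Otherwise, the links
$$(1,g,\phi_g),\quad(2,g,\phi'_g),\quad(3,h,\phi_h),\quad(4,h,\phi'_h)$$
and the sets $B_g,B_g,B_h,B_h$ define an agent. She rejects every edge of $H$ in these four links, which is impossible for a cover.

So the value is at least $1/(2(R+1)^2)>\eta$. For an unsatisfiable formula, it follows that
$$\mathsf{OPT}>\frac{R|J|}{12}\ge\frac b{48}(n+2).$$

For constant $b$, the reduction takes polynomial time, which proves the first statement. For $b=\Theta(\ln N)$, we have $|\Sigma|\le(\ln N)^{O(1)}$, so the running time and $k$ are both $2^{(\log N)^{O(1)}}$. The gap is $\Omega(\ln N)$, which grows faster than $(\ln k)^c$ for a small enough $c>0$. ∎

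## 6 Conclusion and Open Problems

In multigraphs, the tractability of perfect MST covers does not survive one extra edge. A fixed excess $t\ge1$ improves the ratio $\ln k$ by the factor $\rho_t$, and by no more unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

Three questions remain. The first is the threshold for simple graphs with unit costs. At excess three, our bounds are $(\ln k)^c$, under the quasi-polynomial assumption, and $(\rho_3+\epsilon)\ln k+O(1)$. The second is whether Corollary 1 is tight, since the proof of Theorem 3 uses unit costs. The third is whether the algorithm can be made deterministic.
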